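# NEAR-OPTIMAL DISTRIBUTED ALGORITHMS FOR CHECKING COMMON OPTIMAL SOLUTIONS AND COMPUTING THE MINIMUM ERROR OF SMOOTH CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ agents in a strongly connected directed network holds a convex objective with $L$-Lipschitz gradient. The agents share a compact convex constraint set of diameter at most $R$. Lou and Wang asked how such a network can check for a common optimal solution, and how it can compute the minimum error $M$ with which all objectives can be optimized at once. We give deterministic algorithms in which each iteration averages one vector over the network. Checking to tolerance $\varepsilon$ takes $\tilde O(\sqrt{LR^2/\varepsilon})$ iterations. Computing $M$ to accuracy $\varepsilon$ takes $\tilde O(\sqrt{LR^2/\varepsilon}+(GR/\varepsilon)^{2/3})$ iterations, where $G$ is a known bound on the gradients at a point attaining $M$. Classical smoothing needs order $1/\varepsilon$. If each objective has an unconstrained minimizer in the constraint set, $G$ can be replaced by $\sqrt{LM}$ without knowing $M$. We count communication only and treat local computation as exact and free. On worst-case networks of given diameter, in high dimension and with sufficiently many agents, the resulting numbers of rounds are optimal up to logarithmic factors, even among randomized algorithms with arbitrary messages of length polynomial in the dimension.

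**Key words:** *multi-objective optimization, distributed algorithms, common optimal solutions, min-max optimization, round complexity*

**Mathematics Subject Classification:** *90C29, 90C47, 68W15, 68Q25*

## 1 Introduction

A decision-maker with objectives $f_1,\dots,f_n$ on a set $X$ needs a trade-off only if the objectives conflict. Lou and Wang [12] proposed to test this first. They measured the conflict by the minimum error

$$M=\min_{x\in X}\max_{1\le i\le n}\big(f_i(x)-f_i^*\big),\qquad f_i^*=\min_X f_i,$$

which vanishes exactly when there is a common optimal solution (COS). They asked how a network of agents, each knowing one objective, can check for a COS and compute $M$. Their algorithm replaces the maximum by an $\ell_p$ norm and applies a distributed subgradient method. It converges, but it leaves open how much communication the two tasks require and whether checking is easier than computing.

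We answer both questions for smooth convex objectives, up to logarithmic factors and in the regime of high dimension and many agents. The basic operation of a network is to average one vector per agent. Smoothing the maximum [18] or using the mirror-prox method [16] computes $M$ to accuracy $\varepsilon$ with $\tilde O(1/\varepsilon)$ such averages. For affine objectives, a centralized method with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products was found recently [7]. To our knowledge, no bound below $1/\varepsilon$ on the number of averages was known for general smooth objectives in arbitrary dimension.

Let the gradients be $L$-Lipschitz, and let $X$ have diameter at most $R$. With local computation free, our results are the following.

- If the agents know a bound $G$ on the gradients at a point attaining $M$, they can compute $M$ to accuracy $\varepsilon$ with
$$\tilde O\Big(\sqrt{LR^2/\varepsilon}+(GR/\varepsilon)^{2/3}\Big)$$
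averages. The count is independent of the dimension and polylogarithmic in $n$. Each average takes $O(D)$ rounds on a directed network of diameter $D$.
- With $\tilde O(\sqrt{LR^2/\varepsilon})$ averages, the agents either find an $\varepsilon$-optimal solution or correctly report that there is no COS. If each objective has an unconstrained minimizer in $X$, they can compute $M$ with
$$\tilde O\Big(\sqrt{LR^2/\varepsilon}+(LR^2M/\varepsilon^2)^{1/3}\Big)$$
averages, without knowing $M$ in advance.
- Each of the three terms, multiplied by $D$, is a lower bound on the number of rounds on some network of diameter at most $D$. The lower bounds allow randomization and arbitrary messages of bounded length. They need polynomially large dimension, and the two terms of order $\varepsilon^{-2/3}$ also need polynomially many agents.

Thus checking has exponent $1/2$ and computing has exponent $2/3$. For objectives with unconstrained minimizers in $X$, the two costs separate at $M\approx\sqrt{\varepsilon LR^2}$.

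Section 2 states the model. Section 3 reviews earlier methods, then presents and analyzes the main algorithm. Section 4 applies it to the two problems, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\operatorname{av}(a_i)=\frac1n\sum_{i=1}^n a_i$, $t_+=\max\{t,0\}$ and $\lambda=\ln(5n)$. The notation $\tilde O(A)$ means $O(1+A)$ up to logarithmic factors.

A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^m$. Put $B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. We use three standard facts.

**(F1)** If $g$ is convex and $L$-smooth, then $\|\nabla g(x)-\nabla g(y)\|^2\le 2LB_g(x,y)$ [17].

**(F2)** Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ [13].

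**(F3)** Under a centered Gaussian measure, the probability of a finite intersection of slabs $\{v:|\langle a,v\rangle|\le b\}$ is at least the product of their probabilities [22].

### 2.2 Common Optimal Solutions and ε-Optimal Solutions

Throughout, $L,R>0$, the set $X\subseteq\mathbb R^m$ is nonempty, compact and convex with diameter at most $R$, and each $f_i$ is convex and $L$-smooth.

**Definition 2.1** ([12]). A point $x\in X$ is an *$\varepsilon$-optimal solution* if $f_i(x)\le f_i^*+\varepsilon$ for all $i$. A $0$-optimal solution is a *COS*.

Fix minimizers $x_i^*$ of $f_i$ on $X$, and let $\Gamma$ be an upper bound on $\max_i\|\nabla f_i(x_i^*)\|$. We may take $\Gamma=0$ if each objective has an unconstrained minimizer in $X$. Define

$$h_i(x)=\langle\nabla f_i(x_i^*),x-x_i^*\rangle,\qquad r_i(x)=B_{f_i}(x,x_i^*).$$

**Lemma 2.2.** *We have $f_i-f_i^*=h_i+r_i$, and both terms are nonnegative on $X$. The function $r_i$ is convex and $L$-smooth, with $\|\nabla r_i\|^2\le 2Lr_i$. Consequently,*

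$$\|\nabla f_i(x)\|\le\Gamma+\sqrt{2L(f_i(x)-f_i^*)},\qquad x\in X.\tag{2.1}$$

*Proof.* Optimality of $x_i^*$ gives $h_i\ge0$ on $X$. Since $\nabla r_i(x)=\nabla f_i(x)-\nabla f_i(x_i^*)$, the remaining claims follow from (F1). □

### 2.3 Problem Formulation

The agents are the nodes of a fixed strongly connected digraph of diameter $D$. In each synchronous round, an agent may send one message along each outgoing arc. Only agent $i$ knows $f_i$. All agents know the graph, $X$, $L$, $R$, $\varepsilon$ and the gradient bound ($G$ or $\Gamma$) in use. Local computation is exact and is not charged. We study two problems.

**(P1)** Return an $\varepsilon$-optimal solution, or correctly report that no COS exists.

**(P2)** Return $\hat M$ with $M\le\hat M\le M+\varepsilon$, together with an $\hat M$-optimal solution.

Solving (P1) distinguishes $M=0$ from $M>\varepsilon$.

## 3 Distributed Level Algorithms

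### 3.1 Literature Review on Min-Max Algorithms

Distributed min-max problems have been treated by penalty and primal-dual methods [23], by duality [20], by $\ell_p$ approximation [12], and recently in the nonconvex setting [14]. If a center receives all $n$ gradients separately in every iteration, then $O(\sqrt{LR^2/\varepsilon})$ iterations suffice [10, 17]. On a general network this can put order $n$ vectors through one link per iteration.

The exponent $2/3$ appears in the work of Carmon, Jambulapati, Jin and Sidford [3]; see also [4]. For smooth objectives they use $\tilde O(n\varepsilon^{-2/3}+\sqrt n\,\varepsilon^{-1})$ queries, including a sequence of queries to individually sampled objectives. They also prove a query lower bound of order $n\varepsilon^{-2/3}$.

For matrix games, Karmarkar, O'Carroll and Sidford first improved on $1/\varepsilon$ matrix-vector products [6] and then reached $\tilde O(\varepsilon^{-2/3})$ [7], matching a lower bound of Kornowski and Shamir [8]. Their methods are centralized and maintain an explicit model of the matrix. We use one of their ideas: a bound on a weighted Frobenius norm limits the number of directions of high curvature.

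For sums of smooth objectives, round lower bounds of square-root type are known under restrictions on how iterates are formed [1, 21]. The bounds in Section 5 have no such restriction.

### 3.2 A Distributed Level Algorithm

In this section $g_1,\dots,g_n$ are arbitrary convex $L$-smooth functions. We are given a level $\ell$, a gap $\rho>0$, a number $G\ge0$ and a point $x^0\in X$ with $\max_i g_i(x^0)\le\ell+\rho$. The aim is to halve the gap. Set

$$\mu=\frac{\rho}{8\lambda},\qquad T=\Big\lceil\max\Big\{\sqrt{LR^2/\mu},\ (GR/\mu)^{2/3}\Big\}\Big\rceil,\qquad \alpha=\frac1T,\tag{3.1}$$

$$\sigma=\frac{R}{180\sqrt T},\qquad \theta=\frac1{140T^2},\qquad N=41000\,T+10\,T\ln T.$$

We have not optimized the constants. The scaled excess of $g_i$ at stage $t$ is

$$s_i^t(x)=\frac{g_i(x)-\ell-(1-\alpha)^t\rho}{\mu}.$$

The algorithm keeps a polyhedron $K$ and queries a center of it that lies in $X$. Let $\gamma$ be the Gaussian measure with mean $x^0$ and covariance $\sigma^2I$. When the interior of $K$ meets $X$, define

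$$\Lambda_K(\eta)=\ln\int_K e^{\langle\eta,x\rangle}\,d\gamma(x),\qquad J_K(\eta)=\min_{x\in X}\langle\eta,x\rangle-\Lambda_K(\eta).$$

The function $J_K$ is strictly concave. It tends to $-\infty$ as $\|\eta\|\to\infty$, because $K$ contains a ball around a point of $X$. So it has a unique maximizer $\eta_K$. Put

$$c(K)=\nabla\Lambda_K(\eta_K),\qquad \Phi(K)=J_K(\eta_K).$$

Every supergradient of $\eta\mapsto\min_X\langle\eta,\cdot\rangle$ belongs to $X$, so the optimality condition gives $c(K)\in X$. Moreover, $c(K)$ is the mean of the log-concave probability measure proportional to $e^{\langle\eta_K,x\rangle}1_K\,d\gamma$.

**Algorithm 1** Level Algorithm

**Initialization:** $t=0$, $K=\mathbb R^m$ and $w_i=1$. Agent $i$ stores $w_i$, and all agents store $t$, $K$ and $x^t$.

**Step 1:** If $t=T$, return $x^T$. If more than $N$ trials have been rejected, or the interior of $K$ misses $X$, return FAIL.

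**Step 2:** Put $z=c(K)$ and $y=(1-\alpha)x^t+\alpha z$. Agent $i$ computes $p_i=e^{2s_i^{t+1}(y)}/w_i$.

**Step 3 (averaging step):** Let $\Psi=\operatorname{av}(w_i+p_i)$ and $\nu=\operatorname{av}(p_i\nabla g_i(y))$. All agents obtain the same pair $(\tilde\Psi,\tilde\nu)$ with

$$|\tilde\Psi-\Psi|\le\theta\Psi,\qquad \|\tilde\nu-\nu\|\le\theta(G+LR)\Psi.\tag{3.2}$$

**Step 4:** If $\tilde\Psi\le2+3\alpha t+\frac52\alpha$, *accept* the trial: set $x^{t+1}=y$, replace each $w_i$ by $\max\{w_i,e^{s_i^{t+1}(y)}\}$, and increase $t$ by one. Otherwise *reject* it: replace $K$ by $K\cap\{x:\langle\tilde\nu,x-z\rangle\le0\}$. Go to Step 1.

**Remark 3.1.** The convex combination in Step 2 is that of accelerated level methods [9]. Cutting through a mean goes back to [11], and Gaussian-weighted means are used in [2]. The analysis rests on two further features. First, the weights $w_i$ only increase while their average stays bounded, so a single subspace of dimension $2T$ contains the difficult directions of the whole run. Second, the center $c(K)$ benefits from this subspace although no agent knows it.

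### 3.3 A Convergence Result

**Theorem 3.2.** *Algorithm 1 uses $O(T\ln(2T))$ averaging steps.*

*(i) Any point $x$ that it returns lies in $X$ and satisfies $\max_i g_i(x)\le\ell+\rho/2$.*

*(ii) It does not return FAIL if some $x^*\in X$ satisfies*

$$g_i(x^*)\le\ell\quad\text{and}\quad\|\nabla g_i(x^*)\|\le G,\qquad i=1,\dots,n.\tag{3.3}$$

We first bound the number of cuts when they have a large margin outside a small subspace.

**Lemma 3.3.** *Let $K_0=\mathbb R^m$, and for $j=1,\dots,J$ let $z_j=c(K_{j-1})$ and $K_j=K_{j-1}\cap\{x:\langle\nu_j,x-z_j\rangle\le0\}$. Let $x^*\in X$ and $0<\tau\le\sigma$. Let $V$ be a subspace of dimension at most $k$, where $k\ge1$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Suppose that for every $j$,*

$$d_j:=\langle\nu_j,z_j-x^*\rangle>0,\qquad \|\Pi\nu_j\|\le\frac{d_j}{4\sigma},\qquad \|\nu_j\|\le\frac{d_j}{2\tau}.\tag{3.4}$$

*Then*

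$$J\le\frac52\Big(\frac{R^2}{2\sigma^2}+k\ln\frac{3\sigma\sqrt k}{\tau}\Big).$$

*Proof.* The point $x^*$ is interior to every $K_j$, so the centers are defined. By (F2), at $\eta=\eta_{K_{j-1}}$ we have $\Lambda_{K_j}(\eta)\le\Lambda_{K_{j-1}}(\eta)+\ln(1-1/e)$. Hence $\Phi(K_j)\ge\Phi(K_{j-1})+0.45$. Since $\Phi(K_0)\ge J_{K_0}(0)=0$, we get $\Phi(K_J)\ge0.45J$.

For an upper bound, consider the symmetric set

$$U=\big\{v:\ \|v-\Pi v\|\le\tau,\ \ |\langle\Pi\nu_j,v\rangle|\le d_j/2\ \text{ for all } j\big\}.$$

For $v\in U$, (3.4) gives $\langle\nu_j,v\rangle\le d_j$. Thus $x^*+U\subseteq K_J$.

Let $\gamma_0$ be the centered Gaussian measure with covariance $\sigma^2I$. Each slab in the definition of $U$ extends at least two standard deviations on each side, so it has probability at least $e^{-0.05}$. The ball of radius $\tau$ in $V$ contains a cube of half-side $\tau/\sqrt k$, so it has probability at least $(\tau/(3\sigma\sqrt k))^k$. The components in $V$ and $V^\perp$ are independent, and (F3) yields

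$$-\ln\gamma_0(U)\le0.05J+k\ln(3\sigma\sqrt k/\tau).$$

By symmetry, $\int_U e^{\langle b,v\rangle}d\gamma_0(v)\ge\gamma_0(U)$ for every vector $b$. Substituting $x=x^*+v$ therefore gives, for every $\eta$,

$$\Lambda_{K_J}(\eta)\ge\langle\eta,x^*\rangle-\frac{\|x^*-x^0\|^2}{2\sigma^2}+\ln\gamma_0(U).$$

As $x^*\in X$, it follows that $\Phi(K_J)\le R^2/(2\sigma^2)-\ln\gamma_0(U)$. Comparing the two bounds on $\Phi(K_J)$ proves the lemma. □

*Proof of Theorem 3.2.* At most $T$ trials are accepted and at most $N+1$ are rejected, which gives the count.

**The invariant.** If $\Psi\le6$, then $|\tilde\Psi-\Psi|\le\alpha/2$. If $\Psi>6$, the trial is rejected. Hence

$$\text{acceptance}\Rightarrow\Psi\le2+3\alpha(t+1),\qquad \text{rejection}\Rightarrow\Psi\ge2+3\alpha t+2\alpha.\tag{3.5}$$

Write $s_i=s_i^t(x^t)$. We claim that at every stage

$$w_i\ge\max\{1,e^{s_i}\},\qquad \operatorname{av}\big(w_i+e^{2s_i}/w_i\big)\le2+3\alpha t\le5.\tag{3.6}$$

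This holds at $t=0$ because $s_i\le0$. The function $w\mapsto w+e^{2s}/w$ is smallest at $w=e^s$, so the weight update does not increase it. Thus (3.5) shows that acceptance preserves (3.6).

At $t=T$ we have $e^{s_i}\le w_i\le5n$. Therefore $g_i(x^T)\le\ell+\rho/e+\mu\lambda\le\ell+\rho/2$. All iterates are convex combinations of points of $X$, so (i) follows.

Now assume (3.3). We verify (3.4) for every rejected trial.

**The subspace.** Put $a_i=\nabla g_i(x^*)$. For each stage $t<T$ that is reached, use the weights of that stage to define

$$u=(1-\alpha)x^t+\alpha x^*,\qquad q_i=e^{2s_i^{t+1}(u)}/w_i,\qquad \nu^t=\operatorname{av}(q_i\nabla g_i(u)).$$

These quantities are the same for all trials of the stage.

Let $\bar w_i$ be the weights at termination, and put $S=\operatorname{av}(\bar w_i a_ia_i^{\top})$. By (3.6), $\operatorname{tr}S\le5G^2$. Let $V$ be spanned by all the $\nu^t$ and by $\min\{T,m\}$ leading eigenvectors of $S$. Then $\dim V\le2T$, and

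$$\langle v,Sv\rangle\le5G^2/T\quad\text{for every unit vector }v\in V^\perp.\tag{3.7}$$

**The margin of a cut.** Fix a rejected trial at stage $t$, with points $z$ and $y$. Define the nonnegative numbers

$$\delta_i=\frac{2\alpha}{\mu}B_{g_i}(x^*,u),\qquad \beta_i=\frac2\mu B_{g_i}(u,y),\qquad \kappa_i=p_i\ln\frac{p_i}{q_i}-p_i+q_i.$$

The identity

$$(1-\alpha)g_i(x^t)+\alpha g_i(x^*)-g_i(u)=(1-\alpha)B_{g_i}(x^t,u)+\alpha B_{g_i}(x^*,u)$$

and (3.3) give $2s_i^{t+1}(u)+\delta_i\le2(1-\alpha)s_i$. By convexity of the exponential,

$$q_ie^{\delta_i}\le\big((1-\alpha)e^{2s_i}+\alpha\big)/w_i.$$

With (3.6), this implies $q_i\le w_i\le\bar w_i$ and $\operatorname{av}(w_i+q_ie^{\delta_i})\le2+3\alpha t+\alpha$. Comparing with (3.5), we obtain $\operatorname{av}(p_i-q_ie^{\delta_i})\ge\alpha$.

Let $d=\langle\nu,z-x^*\rangle$ and $\Delta=2\alpha d/\mu$. We have $y-u=\alpha(z-x^*)$ and

$$\frac2\mu\langle\nabla g_i(y),y-u\rangle=\ln\frac{p_i}{q_i}+\beta_i.$$

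Multiplying by $p_i$ and averaging gives

$$\Delta=\operatorname{av}(\kappa_i+p_i\beta_i+p_i-q_i)\ \ge\ \alpha+\operatorname{av}(\kappa_i)+\operatorname{av}(p_i\beta_i)+\operatorname{av}\big(q_i(e^{\delta_i}-1)\big).\tag{3.8}$$

All four terms on the right are nonnegative. In particular, $T\Delta\ge1$.

Put $\xi_i=\sqrt{p_i}-\sqrt{q_i}$. The inequality $\ln x\ge1-1/x$, applied to $\sqrt{p_i/q_i}$ and to $p_i/(q_ie^{\delta_i})$, gives

$$\xi_i^2\le\kappa_i,\qquad p_i\delta_i\le\kappa_i+q_i(e^{\delta_i}-1).$$

Also $q_i\delta_i\le q_i(e^{\delta_i}-1)$, $p_i\le2q_i+2\xi_i^2$ and $\operatorname{av}(q_i)\le5$. Hence (3.8) yields

$$\operatorname{av}(\xi_i^2)\le\Delta,\quad \operatorname{av}\big((p_i+q_i)\delta_i\big)\le2\Delta,\quad \operatorname{av}(p_i)\le12T\Delta,\quad \Psi\le17T\Delta.\tag{3.9}$$

**The normal of a cut.** Write $\nu=\nu^t+A_1+A_2+A_3$, where

$$A_1=\operatorname{av}\big(p_i(\nabla g_i(y)-\nabla g_i(u))\big),$$
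$$A_2=\operatorname{av}\big((p_i-q_i)(\nabla g_i(u)-a_i)\big),\qquad A_3=\operatorname{av}\big((p_i-q_i)a_i\big).$$

By (F1), $\|\nabla g_i(y)-\nabla g_i(u)\|^2\le L\mu\beta_i$ and $\|\nabla g_i(u)-a_i\|^2\le L\mu T\delta_i$. Note also that $|p_i-q_i|\le|\xi_i|\sqrt{2(p_i+q_i)}$. The Cauchy–Schwarz inequality, (3.8) and (3.9) give

$$\|A_1\|\le\sqrt{L\mu\,\operatorname{av}(p_i)\operatorname{av}(p_i\beta_i)}\le\sqrt{12L\mu T}\,\Delta,$$

$$\|A_2\|\le\sqrt{2L\mu T\,\operatorname{av}(\xi_i^2)\operatorname{av}\big((p_i+q_i)\delta_i\big)}\le2\sqrt{L\mu T}\,\Delta.$$

For $A_3$, use $p_i-q_i=\xi_i^2+2\xi_i\sqrt{q_i}$ and $q_i\le\bar w_i$. For a unit vector $v\in V^\perp$, (3.7) and $1/T\le\Delta$ give

$$\langle v,A_3\rangle\le G\Delta+2\sqrt{\Delta\,\langle v,Sv\rangle}\le(1+2\sqrt5)\,G\Delta.$$

By (3.1), both $G$ and $\sqrt{L\mu T}$ are at most $\mu T^{3/2}/R$. Since $\Pi\nu^t=0$ and $d=\mu T\Delta/2$,

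$$\|\Pi\nu\|\le5.5\big(G+\sqrt{L\mu T}\big)\Delta\le22\sqrt T\,d/R.\tag{3.10}$$

Furthermore, $\|\nabla g_i(y)\|\le G+LR\le2\mu T^2/R$, so

$$\|\nu\|\le(G+LR)\Psi\le68T^2d/R.\tag{3.11}$$

**Counting the cuts.** By (3.2) and (3.11), $\|\tilde\nu-\nu\|\le d/(2R)$. Thus $\tilde d=\langle\tilde\nu,z-x^*\rangle\ge d/2>0$, and (3.10) and (3.11) give

$$\|\Pi\tilde\nu\|\le45\sqrt T\,\tilde d/R,\qquad \|\tilde\nu\|\le140T^2\tilde d/R.$$

This is (3.4) with $\tau=R/(280T^2)$. In particular, $x^*$ stays in the interior of $K$. By Lemma 3.3 with $k=2T$, the number of rejections is at most $40500T+5T\ln(7T^2)\le N$. Neither cause of failure occurs, which proves (ii). □

## 4 Minimum Error Estimation

We first implement the averaging step. The second implementation below uses a doubly stochastic matrix, as in [12], and has no distinguished agent.

**Lemma 4.1.** *Suppose $\|\nabla g_i\|\le G+LR$ on $X$ for all $i$. Then (3.2) can be achieved in either of two ways:*

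*(a) in $4D$ rounds, with messages of $O(m\ln(2nmT))$ bits;*

*(b) in $O(\ln(2nT)/(1-\varsigma))$ rounds, with messages of $m+1$ real numbers, given a doubly stochastic matrix $A$ supported on the graph with self-loops and satisfying $\|A-\frac1n\mathbf{11}^{\top}\|\le\varsigma<1$.*

*Proof.* Let $v_i=\big(w_i+p_i,\ p_i\nabla g_i(y)/(G+LR)\big)$. It suffices to approximate both components of $\operatorname{av}(v_i)$ within $\theta\Psi$.

(a) Fix a root, with an in-tree and an out-tree of depth at most $D$. In $2D$ rounds all agents learn $E=\max_i\lceil\log_2(w_i+p_i)\rceil$. Here $2^E\le2n\Psi$. Also $E=O(\lambda+T^2)$, because $g_i(y)\le\ell+\rho+(G+LR)R$. Each agent rounds the entries of $v_i$ to multiples of $\theta2^E/(2n\sqrt m)$, which changes each component by at most $\theta\Psi$. The resulting integers have $O(\ln(2nmT))$ bits. They are summed exactly and broadcast in $2D$ more rounds.

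(b) Choose $k$ with $2n\varsigma^k\le\theta$. After $k$ multiplications by $A$, each estimate is within $\varsigma^k\sum_i\|v_i\|\le\theta\Psi$ of the average. Since $\varsigma^k<1/n$, all entries of $A^k$ are positive, so $D\le k$. In $k$ further rounds the agents agree on the lexicographically largest estimate by flooding. □

We now apply Algorithm 1 to $g_i=f_i-f_i^*$, in one of two modes.

- In mode (a), the agents know a number $G$ that bounds every $\|\nabla f_i(x^*)\|$ at some point $x^*$ attaining $M$. Put $G(\ell)=G$.
- In mode (b), they know $\Gamma$. Put $G(\ell)=\Gamma+\sqrt{2L\ell}$.

**Algorithm 2** Minimum Error Algorithm

**Initialization:** a common point $x\in X$, $M_-=0$ and $M_+=R(G(0)+LR)$.

**Step 1:** If $M_+-M_-\le\varepsilon$, return $\hat M=M_+$ and $x$.

**Step 2:** Run Algorithm 1 from $x$ with $\ell=(M_++M_-)/2$, $\rho=(M_+-M_-)/2$ and gradient parameter $G(\ell)$.

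**Step 3:** If it fails, set $M_-=\ell$. Otherwise replace $x$ by its output and set $M_+=\ell+\rho/2$. Go to Step 1.

For $G\ge0$, define

$$\mathcal T(G)=2+\sqrt{\lambda LR^2/\varepsilon}+(\lambda GR/\varepsilon)^{2/3}.$$

**Theorem 4.2.** *Algorithm 2 solves (P2) with $O(\mathcal T\ln\mathcal T)$ averaging steps, and hence in $O(D\,\mathcal T\ln\mathcal T)$ rounds. Here $\mathcal T=\mathcal T(G)$ in mode (a), and $\mathcal T=\mathcal T\big(\Gamma+\sqrt{L(M+\varepsilon)}\big)$ in mode (b).*

*Proof.* In both modes $\|\nabla f_i\|\le G(0)+LR$ on $X$. So Lemma 4.1 applies, and initially

$$M_-\le M\le\max_i g_i(x)\le M_+.$$

If $M\le\ell$, then (3.3) holds with $G(\ell)$, by assumption in mode (a) and by (2.1) in mode (b). A failure therefore proves $M>\ell$. Together with Theorem 3.2(i), this shows that the displayed inequalities persist, so the output solves (P2).

Each call multiplies $M_+-M_-$ by at most $3/4$. There are $O(\ln\mathcal T)$ calls, all with $\rho>\varepsilon/2$. In mode (a), the values of $T$ in (3.1) sum to $O(\mathcal T)$ as a geometric series. In mode (b) we have $\ell\le M+\rho$, so

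$$G(\ell)\le\Gamma+\sqrt{2LM}+\sqrt{2L\rho}.$$

The last term adds $O((\lambda^2LR^2/\rho)^{1/3})$ to $T$. These additions sum to $O((\lambda^2LR^2/\varepsilon)^{1/3})$, which is again $O(\mathcal T)$. □

For (P1), the gradient term disappears even when the individual minimizers lie on the boundary of $X$.

**Theorem 4.3.** *Problem (P1) can be solved with one preliminary average and $O(\mathcal T(0)\ln\mathcal T(0))$ averaging steps. The bound $\Gamma$ affects only the precision of the preliminary average.*

*Proof.* By either method of Lemma 4.1, the agents average the coefficients of the $h_i$, taken relative to a common point of $X$. They obtain a common affine function $\tilde h$ with $|\tilde h-\sum_i h_i|\le\varepsilon/4$ on $X$. This needs $O(\ln(2nm(1+\Gamma R/\varepsilon)))$ bits per coefficient. Put

$$X'=\{x\in X:\tilde h(x)\le\varepsilon/4\}.$$

By Lemma 2.2, a COS lies in $X'$ and satisfies $r_i=0$ and $\nabla r_i=0$ for all $i$. If $X'$ is empty, report that there is no COS.

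Otherwise run Algorithm 1 repeatedly on $X'$, with $g_i=r_i$, $\ell=0$ and $G=0$. On $X'$ we have $r_i\le LR^2/2$ and $\|\nabla r_i\|\le LR$. So we may start from any common point with $\rho=LR^2/2$, and halve $\rho$ after each success until $\rho\le\varepsilon/2$.

By Theorem 3.2(ii), a failure proves that there is no COS. If no call fails, the last point has $r_i\le\varepsilon/2$ for all $i$. It also has $h_i\le\sum_j h_j\le\varepsilon/2$, so it is $\varepsilon$-optimal. The costs again form a geometric series. □

**Remark 4.4.** Lou and Wang do not assume that $f_i^*$ is known exactly. Algorithm 2 can use any values in $[f_i^*,f_i^*+\varepsilon]$, which $O(1+\sqrt{LR^2/\varepsilon})$ local accelerated gradient steps provide [17]. A failure still proves $M>\ell$, and the output point has error at most $M+2\varepsilon$.

**Remark 4.5.** Theorem 3.2 does not require $g_i\ge0$. It therefore applies to any finite min-max problem, or finite system of inequalities, formed from smooth convex functions. It uses one weighted sum of gradients per iteration.

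## 5 Lower Bounds on the Number of Rounds

We now allow arbitrary randomized algorithms, with shared randomness and unlimited local computation. The only restriction is that each message has at most $W$ bits.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $D\ge4$ and $W\ge1$ be integers, and consider one of these tasks.*

*(a) Decide whether $M=0$ or $M>2\varepsilon$, given that only two objectives are nonzero, $\Gamma=0$ and $M\le C\varepsilon$. Put $Q=\sqrt{LR^2/\varepsilon}$.*

*(b) Estimate $M$ within $\varepsilon$, given that $\Gamma=0$ and $M\le\bar M$, where $C\varepsilon\le\bar M\le LR^2/16$. Put $Q=(LR^2\bar M/\varepsilon^2)^{1/3}$.*

*(c) Estimate $M$ within $\varepsilon$, given that all objectives are linear with gradients of norm at most $G$. Put $Q=(GR/\varepsilon)^{2/3}$.*

*Suppose $Q\ge C$. Then there are a dimension $m=O(Q^3\ln(QDW))$ and a bidirectional network, with diameter at most $D$ and at most $(QDW)^C$ agents, on which any algorithm with success probability at least $2/3$ needs at least $cDQ$ rounds. The set $X$ is a ball of diameter $R$.*

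We reduce from pointer chasing. Alice holds a map $\pi_A$ and Bob a map $\pi_B$ from $\{1,\dots,H\}$ to itself, where $H$ is even. Let $\pi_t=\pi_A$ for odd $t$ and $\pi_t=\pi_B$ for even $t$. Put $j_0=1$ and $j_t=\pi_t(j_{t-1})$.

**(F4)** A randomized protocol with fewer than $k$ alternating messages that finds the parity of $j_k$ with probability at least $2/3$ exchanges at least $\Omega(H/k^2)-O(k\ln H)$ bits [19]. See [24] for a sharper bound.

The embedding below adapts the chains of nearly orthogonal vectors used for oracle lower bounds [3, 15]. The passage from a network to two parties follows a standard pattern [5].

*Proof of Theorem 5.1.* We will choose an integer $k=\Theta(Q)$ with $k\ge12$. Let $H=2\lceil C_1(kDW)^4\rceil$ for a large constant $C_1$, and put

$$\omega=\frac1{4k+2},\qquad a=\frac{R}{4\sqrt{k+1}}.$$

**The chain.** Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_H$ in dimension $O(k^2\ln H)$ with $|\langle u_j,u_{j'}\rangle|\le\omega$ for $j\ne j'$. Write $x=(x_{[0]},\dots,x_{[k]})$ with blocks of this dimension, and let $X=\{x:\|x\|\le R/2\}$. Consider the affine functions

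$$\begin{aligned}
&\text{type }0:&& a-\langle u_1,x_{[0]}\rangle;\\
&\text{type }t\in\{1,\dots,k\}:&&\langle u_j,x_{[t-1]}\rangle-\langle u_{\pi_t(j)},x_{[t]}\rangle-2\omega a,\quad 1\le j\le H;\\
&\text{type }k+1:&&\langle u_j,x_{[k]}\rangle-\omega a,\quad j\text{ odd}.
\end{aligned}$$

Alice knows those of odd type and Bob those of even type. Each such function $\varphi$ has $1\le\|\nabla\varphi\|\le\sqrt2$ and $|\varphi(0)|\le R/4$. Three properties follow by substitution.

1. If $j_k$ is even, all the functions are nonpositive at the point $(au_{j_t})_{t=0}^k\in X$.
2. If $j_k$ is odd, the $k+2$ functions along the path $j_0,\dots,j_k$ sum identically to $a/2$. So at every point one of them is at least $a/(2(k+2))$.
3. In both cases, all the functions are at most $a/k$ at $\bar x=(a(1-t/k)u_{j_t})_{t=0}^k\in X$.

**Objectives for (a).** Let $K_A$ and $K_B$ be the sets on which all of Alice's functions, respectively all of Bob's, are nonpositive. Put

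$$f_A=\tfrac L2\operatorname{dist}(\cdot,K_A)^2,\qquad f_B=\tfrac L2\operatorname{dist}(\cdot,K_B)^2.$$

Both are convex and $L$-smooth. They vanish at $0$ and at $(au_1,0,\dots,0)$ respectively, so $\Gamma=0$. If $j_k$ is even, then $M=0$.

Suppose $j_k$ is odd, and call the path functions $\varphi_0,\dots,\varphi_{k+1}$. Those whose types have the same parity have orthogonal gradients. Bessel's inequality and property 2 give

$$f_A(x)+f_B(x)\ge\frac L4\sum_t\varphi_t(x)_+^2\ge\frac{La^2}{16(k+2)},\qquad\text{so}\qquad M\ge\frac{LR^2}{512(k+2)^2}.$$

Take the largest $k$ for which the last bound exceeds $2\varepsilon$.

To check the promise, change the coefficient of $u_{j_t}$ in $\bar x$ to that of the preceding block, for every odd $t\in\{1,\dots,k\}$. The result lies in $K_A$. Doing this for even $t$ instead gives a point of $K_B$. Both points are within $a\sqrt{k+1}/k$ of $\bar x$, so $M\le LR^2/(32k^2)\le C\varepsilon$.

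**Objectives for (b).** Put $b=\sqrt{\bar M/L}\le R/4$. Give each $\varphi$ its own agent, with the convex $L$-smooth objective $\frac L4(\varphi+b)_+^2$. Since $\min_X\varphi\le-R/4$, this objective vanishes somewhere in $X$, so $\Gamma=0$.

If $j_k$ is even, then $M\le\bar M/4$. If $j_k$ is odd, then

$$M\ge\frac L4\Big(b+\frac a{2(k+2)}\Big)^2\ge\frac{\bar M}4+\frac{R\sqrt{L\bar M}}{16(k+2)^{3/2}}.$$

Take the largest $k$ for which the last term exceeds $2\varepsilon$. Then $a/k=O(\varepsilon/\sqrt{L\bar M})$, which is at most $b$ because $\bar M\ge C\varepsilon$. Property 3 now gives $M\le\bar M$ in both cases.

**Objectives for (c).** Put $M_0=GR/8$ and $e_\varphi=-\min_X\varphi\in[R/4,R]$. Give each $\varphi$ its own agent, with objective $(M_0/e_\varphi)\langle\nabla\varphi,x\rangle$. Its gradient has norm at most $G$, and its excess over its minimum on $X$ is $M_0+(M_0/e_\varphi)\varphi(x)$.

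If $j_k$ is even, then $M\le M_0$. If $j_k$ is odd, then $M\ge M_0+GR/(64(k+2)^{3/2})$. Take the largest $k$ for which this gap exceeds $2\varepsilon$.

In all three cases $k=\Theta(Q)$, and solving the task reveals the parity of $j_k$.

**The network.** Take a bidirectional path with $h=D-2$ edges, whose nodes have zero objectives. Attach Alice's agents as leaves at one end and Bob's at the other.

Alice and Bob simulate the algorithm in blocks of $h$ rounds. At the start of a block, each knows the states on their own side, and both know the states of the interior path nodes. Nothing sent by one endpoint during the block can affect a message sent by the other endpoint during the same block. Each party therefore computes the $h$ messages that their endpoint sends into the path. They exchange these $O(hW)$ bits, after which both can update the required states.

A sequence of $r$ simultaneous exchanges can be carried out with $r+1$ alternating messages, and one more message announces the answer. An algorithm with at most $hk/4$ rounds would thus give a protocol with at most $k/2$ messages and $O(kDW)$ bits. For large $C_1$ this contradicts (F4). Hence more than $hk/4=\Omega(DQ)$ rounds are needed. □

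**Remark 5.2.** The dimension and $\ln n$ grow only logarithmically with $W$. So $W$ may exceed any fixed polynomial in $m$ and $\ln n$, and in particular the message length in Lemma 4.1(a). Up to logarithmic factors, part (a) matches Theorem 4.3, and parts (a) and (b) match mode (b) of Theorem 4.2 with $\Gamma=0$. Parts (a) and (c) match mode (a) whenever $G\ge\sqrt{2CL\varepsilon}$, since by (2.1) the instances in (a) then satisfy its gradient assumption.

## 6 Conclusions

For smooth convex objectives in high dimension, with many agents and a worst-case network of diameter $D$, checking for a COS takes $D\varepsilon^{-1/2}$ rounds and computing the minimum error takes $D\varepsilon^{-2/3}$ rounds, up to scale parameters and logarithmic factors. When each objective has an unconstrained minimizer in $X$, we also determined how the cost grows with $M$. One averaged vector per iteration attains these bounds, and messages of any polynomial length do not improve the exponents.

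Three questions remain open. The center $c(K)$ is computed exactly here, and we have not bounded the arithmetic cost of approximating it. The lower bounds of order $\varepsilon^{-2/3}$ need many agents, so the exact cost for moderate $n$ is undetermined. Finally, when $\Gamma>0$ and $M$ is small but positive, we do not know whether the dependence on $\Gamma$ in Theorem 4.2 is necessary.
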